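# Chain Reactions Through Noisy Sensors: A Phase Transition in the Cost of Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal tree of a chain-reaction system with $N$ objects can be recovered from $O(q^{-1}\log N)$ blocking interventions per object, where $q$ is the smallest activation probability, provided that activations are recorded without error (Panayiotou and Şimşek, 2026). We determine how far this guarantee extends to noisy records. Suppose that each object, once triggered, activates with probability at least $\theta$. The guarantee survives, up to a constant factor, if and only if the Kullback–Leibler divergence of a single sensor exceeds $\log(1/\theta)$. In general the optimal cost is $\Theta(q^{-\alpha}\log^{\beta}(1/q)\log N)$, with an explicit $\alpha\in[1,2)$ and $\beta\in\{0,\frac12,\frac32\}$. A polynomial-time estimator attains this rate without knowing the error rates of individual sensors. The matching lower bound holds even for adaptive experiments that block many objects at once. Thresholding activation frequencies, the remedy previously suggested for label noise, costs $\Theta(q^{-2}\log N)$ and is polynomially suboptimal at every noise level.

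**Keywords:** causal discovery, chain-reaction systems, measurement noise, minimax lower bounds

## 1. Introduction

In a chain-reaction system, such as a Rube Goldberg machine or a signalling cascade, each component is set off by one upstream component. Panayiotou and Şimşek (2026) showed that the tree of triggers can be learned by holding objects in place, one at a time. Their argument rests on an asymmetry: one activation of $j$ while $i$ is blocked proves that $j$ is not downstream of $i$. If every object activates with probability at least $q$, about $q^{-1}\log N$ trials per object supply all such proofs.

Measurement noise removes this asymmetry. When a sensor sometimes reports an activation that did not occur, no single episode proves anything. Panayiotou and Şimşek list this among their limitations and suggest comparing activation frequencies with a threshold. The task is then to detect a shift of size $q$ against a constant background of false alarms, which takes $q^{-2}$ trials. Since $q$ typically decays exponentially with the depth of the machine, this is a serious loss.

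Is the loss necessary? The mechanism that makes a deep activation rare also leaves evidence of it. A true activation comes with the activation of every ancestor, and a false alarm need not. Let $\theta$ be the reliability of a link. Each additional link lowers the log-probability of reaching the end of a chain by $\lambda=\log(1/\theta)$. It also adds a sensor, which supplies on average $D$ nats of evidence, where $D$ is the divergence between the sensor's outputs on active and inactive objects.

We show that the balance of these two quantities decides the cost of discovery. If $D>\lambda$, the noise-free guarantee holds up to a constant. If $D<\lambda$, every method needs a larger power of $1/q$, but that power is always below two. For example, take the 10% failure rate of the synthetic experiments of Panayiotou and Şimşek, and flip each label with a fixed probability. The exponent of $1/q$ stays at $1$ for flip probabilities up to about $0.386$. At flip probability $0.45$ it is about $1.62$.

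**Contributions.**

1. **The optimal rate.** We determine the number of interventions per object up to a constant factor, in all five noise regimes, including two critical points (Theorem 1).
2. **An estimator that attains it.** The estimator weights each episode by the labels of the ancestors found so far. It needs only bounds on the failure and error rates (Theorem 4).
3. **Lower bounds.** Neither adaptivity nor multi-object blocking improves the per-object rate (Theorem 6). Any estimator that uses only activation frequencies needs order $q^{-2}\log N$ interventions per object (Theorem 8).
4. **Uniform failures.** When all objects fail at the same rate, the same formula gives the optimal *total* number of episodes, and observation alone attains it (Theorem 9).

## 2. Related Work

**Causal discovery from interventional frequencies.** The model, the experimental design and the noise-free bound are due to Panayiotou and Şimşek (2026). They give no lower bound and no rate under label noise. Bello and Honorio (2018) learn transitive reductions of general causal networks with $O(\gamma^{-2}\log N)$ samples per path query, where $\gamma$ is the smallest effect on a marginal distribution. When only blocking is available, $\gamma$ can be of order $q$, so this approach also gives the quadratic rate.

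**Tree models observed with noise.** Without interventions, the cascade model is the oncogenetic tree of Desper et al. (1999). Szabo and Boucher (2002) study its reconstruction from pairwise frequencies under false positives and false negatives. Labouriau (2026) notes that misclassification destroys the conditional independences of such accumulation models. For general tree-structured models, Nikolakakis et al. (2019) and Katiyar et al. (2021) give sample bounds under observation noise. Our estimator differs in using a statistic of about $\log(1/q)$ labels at once. To our knowledge, neither the threshold nor the exponent below has appeared before.

**Change points and random walks.** Our episode weight is a variant of Shiryaev's (1963) posterior for a change point with a geometric prior. Its mean is an exponential functional of a random walk. The five regimes of such functionals are known from branching processes in random environments (Kozlov, 1976; Geiger et al., 2003; Xu, 2022), and we claim no novelty for Lemma 7. What is new is that this functional gives the minimax cost of structure learning. The logarithmic factor in our lower bound is the familiar cost of reading many noisy bits (Feige et al., 1994; Gu et al., 2025).

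## 3. Problem Setup

### 3.1 Monotone Cascades with Noisy Labels

Let $G^\star$ be a directed rooted tree on $V=\{1,\dots,N\}$. Write $\mathrm{Anc}(j)$ and $\mathrm{Desc}(j)$ for the strict ancestors and descendants of $j$. In each episode, independent variables $Z_j\sim\mathrm{Bern}(\theta_j)$ are drawn. Object $j$ is active, $X_j=1$, exactly when $Z_i=1$ for all $i\in\mathrm{Anc}(j)\cup\{j\}$. Blocking object $i$ sets $Z_i=0$. Let $\pi_j=\Pr(X_j=1)$ when nothing is blocked.

The learner sees only a label $Y_j\in\{0,1\}$ for each object, blocked or not. The labels are produced by independent sensors with

$$\Pr(Y_j=1\mid X_j=0)=a_j,\qquad \Pr(Y_j=0\mid X_j=1)=b_j .$$

Fix $\theta\in(0,1)$ and $a,b>0$ with $g:=1-a-b>0$. For $0<q\le\theta$, let $\mathcal M(N,q)$ be the class of machines satisfying

$$\theta_j\ge\theta,\qquad \pi_j\ge q,\qquad a_j\le a,\qquad b_j\le b\qquad\text{for all } j.$$

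The learner knows $\theta,q,a,b$, but not the individual parameters. The quantity $q_{\min}$ of Panayiotou and Şimşek equals $\min_j\pi_j$ unless $G^\star$ is a path, in which case the two differ by a factor of at most $1/\theta$.

Logarithms are natural. Constants in $\asymp$, $\lesssim$, $O$ and $\Theta$ depend only on $\theta,a,b$. We set

$$\lambda=\log(1/\theta),\qquad L=\lfloor \log(1/q)/\lambda\rfloor,\qquad\text{so that}\qquad \theta^{L+1}<q\le\theta^L .$$

### 3.2 Interventions and Data Collection

In the *round-robin design*, each object is blocked alone in $n$ episodes, and $n$ further episodes are observational. We index these regimes by $i\in V\cup\{\varnothing\}$. We write $\mathbb E_i$ for expectation in regime $i$, and $\hat p_{ij}$ for the frequency of $Y_j=1$ in that regime.

Our lower bounds also cover *adaptive procedures*. Such a procedure chooses any set of objects to block in each episode, using the past labels and private randomness. It stops at an almost surely finite time of its choice.

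### 3.3 Learning Objective and Optimal Rate

A method is *$\delta$-correct* on a class if it returns $G^\star$ with probability at least $1-\delta$ on every machine in the class. Let $n^\star(N,q,\delta)$ be the least $n$ for which the round-robin design admits a $\delta$-correct estimator on $\mathcal M(N,q)$.

Let $P_0=\mathrm{Bern}(a)$ and $P_1=\mathrm{Bern}(1-b)$, and define

$$\psi(s)=\log\sum_{y\in\{0,1\}}P_1(y)^{1+s}P_0(y)^{-s}-s\lambda,\qquad \alpha=1-\frac1\lambda\min_{0\le s\le1}\psi(s).$$

Put $D=\lambda+\psi'(0)=\mathrm{KL}(P_1\Vert P_0)$ and $D'=\lambda+\psi'(1)$. Both depend only on $a$ and $b$, and $D<D'$ because $\psi$ is strictly convex.

**Theorem 1 (Optimal rate).** *Let $\delta\le1/8$ and $N\ge(L+3)^2$. Then $n^\star(N,q,\delta)\asymp R(q)\log(N/\delta)$, where*

| Regime | $R(q)$ |
|---|---|
| $\lambda<D$ | $q^{-1}$ |
| $\lambda=D$ | $q^{-1}\log^{1/2}(1/q)$ |
| $D<\lambda<D'$ | $q^{-\alpha}\log^{3/2}(1/q)$ |
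| $\lambda=D'$ | $q^{-\alpha}\log^{1/2}(1/q)$ |
| $\lambda>D'$ | $q^{-\alpha}$ |

Since $\psi(0)=0$, we have $\alpha=1$ exactly when $\lambda\le D$, and $\alpha>1$ otherwise. Convexity gives $\psi(s)\ge s(D-\lambda)>-\lambda$ on $[0,1]$, so $\alpha<2$ always. In the last two rows,

$$\alpha=2-\frac{\log(1+\chi)}{\lambda},\qquad \chi:=\chi^2(P_1\Vert P_0)=\frac{g^2}{a(1-a)}.$$

Section 4 proves the upper bound and Section 5 proves the lower bound.

## 4. Method

We grow the tree from the root. Once the ancestors of an object $u$ are known, their labels indicate the episodes in which the cascade probably reached $u$. We use those episodes to find the children of $u$.

### 4.1 Weighting Episodes by Upstream Labels

For $y\in\{0,1\}^K$ define

$$S_k=\sum_{t=1}^k\Big(\log\frac{P_1(y_t)}{P_0(y_t)}-\lambda\Big),\qquad W(y)=\Big(\sum_{k=0}^K e^{-S_k}\Big)^{-1},\qquad \rho_K=\mathbb E_{y\sim P_1^{\otimes K}}W(y).$$

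Here $S_0=0$, so $0<W\le1$. The function $W$ is increasing in each coordinate, and $\rho_K$ is decreasing in $K$.

For an object $u$, let $K=\min(L,|\mathrm{Anc}(u)|)$. Let $v_1,\dots,v_K$ be its nearest ancestors, starting with its parent. Put

$$W_u=W(Y_{v_1},\dots,Y_{v_K}),\qquad \bar\rho_u=\mathbb E_\varnothing[W_u\mid X_u=1],\qquad \sigma_u=\pi_u\bar\rho_u .$$

For the root, $W_u=1$. The signal carried by the weighted data will be of order $\sigma_u$. The next lemma shows that the variance is of the same order, as it is for noise-free data.

**Lemma 2 (Variance of the weight).** *For every $u$, we have $\sigma_u\ge q\rho_L$. For every regime $i\notin\mathrm{Anc}(u)$, we have $\mathbb E_i[W_u^2]\le2\sigma_u/\theta$.*

*Proof.* Let $\mathbb E^{(k)}$ denote expectation over independent coordinates with $y_t\sim P_1$ for $t\le k$ and $y_t\sim\mathrm{Bern}(1-b_{v_t})$ for $t>k$. Then $\mathbb E^{(0)}W=\bar\rho_u$ and $\mathbb E^{(K)}W=\rho_K$. Monotonicity gives $\bar\rho_u\ge\rho_K\ge\rho_L$, which proves the first claim.

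The inactive objects among $v_1,\dots,v_K$ form an initial segment $v_1,\dots,v_F$. We claim that

$$\Pr(F=k)\le\pi_u\theta^{-k-1}.$$

For $k<K$, the event requires $v_{k+1}$ to be active, and $\pi_u\ge\theta^{k+1}\pi_{v_{k+1}}$. For $k=K$, it suffices that $\pi_u\ge\theta^{K+1}$. This holds because either $u$ has exactly $K$ ancestors, or $K=L$ and $\pi_u\ge q$.

Given $F=k$, replacing the laws of the first $k$ labels by $P_0$ can only increase the mean of $W^2$. The density of $P_0^{\otimes k}$ with respect to $P_1^{\otimes k}$ is $\theta^ke^{-S_k}$. Therefore

$$\mathbb E_i[W_u^2]\le\frac{\pi_u}{\theta}\sum_{k=0}^K\mathbb E^{(k)}\big[e^{-S_k}W^2\big].\tag{1}$$

Let $A_k=\sum_{t=0}^ke^{-S_t}$, so that $A_kW\le1$, with equality for $k=K$. For $k\ge1$, couple a sample $y$ for $\mathbb E^{(k-1)}$ with a sample $y'$ for $\mathbb E^{(k)}$ so that they agree outside coordinate $k$ and $y_k\ge y_k'$. They share the value of $A_{k-1}$, and hence

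$$A_{k-1}\big(W(y)^2-W(y')^2\big)\le2\big(W(y)-W(y')\big).$$

Since $e^{-S_k}=A_k-A_{k-1}$, it follows that

$$\mathbb E^{(k)}[e^{-S_k}W^2]\le\mathbb E^{(k)}[A_kW^2]-\mathbb E^{(k-1)}[A_{k-1}W^2]+2\big(\mathbb E^{(k-1)}W-\mathbb E^{(k)}W\big).$$

These bounds telescope. The sum in (1) is at most $\rho_K+2(\bar\rho_u-\rho_K)\le2\bar\rho_u$. ∎

### 4.2 Identifiability from Weighted Frequencies

For a regime $i\notin\mathrm{Anc}(u)$ and an object $j\notin\mathrm{Anc}(u)$, let $\mu_i(u,j)=\mathbb E_i[W_uY_j]$. Define a scale and, for $j\ne u$, a score:

$$\tau_u=\mu_\varnothing(u,u)-\mu_u(u,u),\qquad \Gamma(u,j)=\min_i\ \mu_i(u,j)-\mu_u(u,j).$$

The minimum is over all regimes $i\notin\mathrm{Anc}(u)\cup\{u,j\}$, including $i=\varnothing$.

**Lemma 3 (Child criterion).** *We have $g\sigma_u\le\tau_u\le\sigma_u$. If $j$ is a child of $u$, then $\Gamma(u,j)\ge g\theta\sigma_u$. Otherwise $\Gamma(u,j)\le0$.*

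*Proof.* Let $g_j=1-a_j-b_j\in[g,1]$. The law of $W_u$ is the same in all the regimes considered, so

$$\mu_i(u,j)=a_j\,\mathbb E_\varnothing W_u+g_j\,\mathbb E_i[W_uX_j].$$

The first term cancels in every difference. Suppose $j\in\{u\}\cup\mathrm{Desc}(u)$. If $i\in\mathrm{Anc}(j)\cup\{j\}$, then $\mathbb E_i[W_uX_j]=0$. Otherwise it equals $\pi_j\bar\rho_u$, because $X_j=1$ forces all ancestors of $u$ to be active.

This gives $\tau_u=g_u\sigma_u$, and $\Gamma(u,j)=g_j\theta_j\sigma_u$ when $j$ is a child. If $j$ is a deeper descendant, taking $i$ to be its parent makes the difference zero. If $j$ is not a descendant, blocking $u$ affects neither $W_u$ nor $X_j$, and taking $i=\varnothing$ makes the difference zero. ∎

### 4.3 Reconstruction Algorithm

Let $\hat\mu_i(u,j)$ be the average of $W_uY_j$ over the $n$ episodes of regime $i$. Define $\hat\tau_u$ and $\hat\Gamma(u,j)$ from these averages.

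> **Algorithm 1: Weighted Cascade Reconstruction**
>
> 1. Take as root the object $j$ that maximizes $\min_{i\in V\setminus\{j\}}\hat p_{ij}-\hat p_{jj}$.
> 2. Choose an unprocessed object $u$ of the current tree. Compute $W_u$ in every episode, using the ancestors of $u$ in that tree.
> 3. Attach to $u$ every object $j$ outside the tree with $\hat\Gamma(u,j)\ge g\theta\hat\tau_u/2$. Mark $u$ as processed.
> 4. Repeat steps 2–3 until every object of the tree is processed, and return the tree.

The algorithm uses $O(N^3n)$ arithmetic operations.

### 4.4 Theoretical Guarantees

**Theorem 4 (Sample complexity).** *Algorithm 1 is $\delta$-correct on $\mathcal M(N,q)$ whenever*

$$n\ge\frac{320}{g^4\theta^3}\cdot\frac{\log(4N^3/\delta)}{q\rho_L}.$$

*Proof.* Put $\varepsilon=g^2\theta/8$. Consider the averages $\hat\mu_i(u,j)$ formed with the *true* ancestors of each $u$. There are at most $2N^3$ of them. Each averages $n$ independent variables in $[0,1]$, whose variance is at most $2\sigma_u/\theta$ by Lemma 2. Bernstein's inequality gives

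$$\Pr\big(|\hat\mu_i(u,j)-\mu_i(u,j)|>\varepsilon\sigma_u\big)\le2\exp\Big(-\frac{n\varepsilon^2\sigma_u^2}{4\sigma_u/\theta+2\varepsilon\sigma_u/3}\Big)\le2\exp\Big(-\frac{ng^4\theta^3q\rho_L}{320}\Big).$$

With probability at least $1-\delta$, none of these events occurs. Assume so.

When $u$ is the true root, $\hat\mu_i(u,j)=\hat p_{ij}$ and $\sigma_u\le1$. Each score in step 1 is therefore within $2\varepsilon$ of its population value. That value is at least $g\theta$ for the root. For any other object it is at most zero, as is seen by taking $i$ to be the root. Since $4\varepsilon<g\theta$, step 1 is correct.

Suppose that $u$ is processed with its true ancestors. By Lemma 3, $\hat\tau_u\in[\frac34g\sigma_u,\frac54\sigma_u]$, so the threshold lies in $[\frac38g^2\theta\sigma_u,\frac58g\theta\sigma_u]$. Children have $\hat\Gamma\ge\frac34g\theta\sigma_u$, and all other candidates have $\hat\Gamma\le\frac14g^2\theta\sigma_u$. Step 3 therefore attaches exactly the children of $u$. Induction completes the proof. ∎

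## 5. Lower Bounds

### 5.1 Hard Machines

Let $m=\lfloor(N-1)/(L+2)\rfloor$ and $1\le\ell\le L$. Attach $m$ *arms* to a root. Arm $c$ consists of a *stem* of $\ell$ objects, a *key* $h_c$ and a *probe* $z_c$. The stem and key form a path

$$\text{root}\to v_\ell\to\dots\to v_1\to h_c .$$

A bit $B_c$ determines the parent of the probe: it is $h_c$ if $B_c=1$, and $v_1$ if $B_c=0$. Any remaining objects are children of the root. All sensors have error rates exactly $a$ and $b$.

We use two families, both contained in $\mathcal M(N,q)$.

- **Family A.** Here $\ell=L$. Stem objects have $\theta_j=\theta$, and all others have $\theta_j=1$.
- **Family B.** Here $\ell=L-3$, and every object has $\theta_j=\theta$.

In Family A, the bit $B_c$ affects an episode only if $h_c$ is blocked. In both families we reveal the true state of the root after each episode, which can only help the learner. Given this state and the blocked set, the arms are independent.

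**Lemma 5 (Information in one episode).** *Let $\eta=\min(a,b)$. In either family, fix the blocked set and the state of the root. The KL divergence, in either direction, between the laws of the labels of arm $c$ under $B_c=0$ and $B_c=1$ is at most*

$$\kappa_\ell=\frac{2\,\theta^\ell\rho_\ell}{\eta^2(1-\theta)}.$$

*Proof.* If the root is inactive or a stem object is blocked, the two laws coincide. Otherwise let $y=(Y_{v_1},\dots,Y_{v_\ell})$, whose law does not depend on $B_c$, and let $w(y)=\Pr(X_{v_1}=1\mid y)$.

The whole stem is active with probability $\theta^\ell$. For $k\ge1$, exactly $v_1,\dots,v_k$ are inactive with probability $\theta^{\ell-k}(1-\theta)$. Bayes' rule gives

$$w(y)=\Big(1+(1-\theta)\sum_{k=1}^\ell e^{-S_k}\Big)^{-1}\le\frac{W(y)}{1-\theta}.$$

Given $y$, the labels of the key and probe have law $(1-w)P_0^{\otimes2}+wQ_{B_c}$, where $Q_0$ and $Q_1$ are mixtures of products of $P_0$ and $P_1$. Each of the four outcomes has probability at least $\eta^2$. The conditional KL divergence is at most the $\chi^2$ divergence, which is at most $2w^2/\eta^2$. Finally,

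$$\mathbb E[w^2]=\mathbb E[wX_{v_1}]=\theta^\ell\,\mathbb E[w\mid X_{v_1}=1]\le\frac{\theta^\ell\rho_\ell}{1-\theta}.\qquad∎$$

### 5.2 A Lower Bound for All Procedures

**Theorem 6 (Lower bound).** *Let $\delta\le1/8$ and $N\ge L+3$, and put*

$$n_0=\frac{\eta^2\theta(1-\theta)}{36}\cdot\frac{\log(m/\delta)}{q\rho_L}.$$

*For every adaptive procedure that is $\delta$-correct on Family A, there is a machine in that family on which the $m$ keys receive at least $mn_0$ blocks in expectation. In particular, $n^\star(N,q,\delta)\ge n_0$.*

The proof is in Appendix A. Observational episodes are free in this bound, and blocked sets may have any size.

The upper and lower bounds involve the same quantity $\rho_L$. It remains to evaluate it.

**Lemma 7 (Order of $\rho_L$).** *We have $\rho_L\asymp L^{-\beta}\exp\big(L\min_{[0,1]}\psi\big)$, where $\beta=0,\frac12,\frac32,\frac12,0$ in the five regimes of Theorem 1, respectively.*

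Published versions of this estimate often impose non-lattice conditions, whereas our steps take only two values. Appendix B therefore gives a proof.

*Proof of Theorem 1.* If $N\ge(L+3)^2$, then $m\ge\lfloor(N-1)/(\sqrt N-1)\rfloor\ge\sqrt N$. Theorems 4 and 6 give $n^\star\asymp\log(N/\delta)/(q\rho_L)$. Since $L=\log(1/q)/\lambda+O(1)$, Lemma 7 gives $1/(q\rho_L)\asymp R(q)$. ∎

### 5.3 Activation Frequencies Are Not Enough

The next result applies to every rule based on the table $(\hat p_{ij})$, whatever thresholds or graph corrections it uses.

**Theorem 8 (Cost of thresholding).** *Let $\delta\le1/8$, $N\ge(L+3)^2$ and $\chi\theta^L\le1/2$. In the round-robin design, the least $n$ for which some function of $(\hat p_{ij})$ is $\delta$-correct on $\mathcal M(N,q)$ is $\Theta(q^{-2}\log(N/\delta))$.*

The proof is in Appendix C. Because $\alpha<2$, reducing the data to frequencies loses a factor polynomial in $1/q$ at every noise level.

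### 5.4 Uniform Failure Rates

The synthetic experiments of Panayiotou and Şimşek use a common failure probability. Let $\mathcal U(N,q)\subset\mathcal M(N,q)$ consist of the machines with $\theta_j=\theta$, $a_j=a$ and $b_j=b$ for all $j$. They observe that natural failures can stand in for blocking when labels are exact. The next result shows that this remains true under noise, at the optimal rate.

**Theorem 9 (Total number of episodes).** *Let $\delta\le1/8$, $L\ge4$ and $N\ge(L+3)^2$. Among adaptive procedures that are $\delta$-correct on $\mathcal U(N,q)$, the least worst-case expected number of episodes is $\Theta(R(q)\log(N/\delta))$. This rate is attained using observational episodes only.*

The proof is in Appendix D.

## 6. Discussion and Limitations

**Constants.** The rates are tight in $N$, $q$ and $\delta$ for fixed $\theta,a,b$. We have not optimized the dependence on these three parameters, and the constants in Lemma 7 are not uniform near the critical points. Theorems 4 and 6 are explicit and remain valid there.

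**Active discovery.** With one block per episode, Theorem 6 forces order $(N/L)\,n^\star$ episodes under the assumptions of Theorem 1. The round-robin design uses $(N+1)n^\star$. Adaptivity can therefore save at most a factor $O(\log(1/q))$ in the total. We do not determine when such a saving is possible.

**Sensor and intervention assumptions.** We assume that sensor errors are independent and that their rates do not depend on the intervention. Correlated false alarms along a chain could imitate a real cascade. Our lower bounds also rely on interventions being blocks. An experimenter who can force objects to activate need not wait for rare cascades.

## Appendix A. Proof of Theorem 6 (Lower bound)

We treat both families together. Draw $B$ uniformly from $\{0,1\}^m$. In Family A, let $T_c$ count the episodes in which $h_c$ is blocked. In Family B, let $T_c$ count all episodes. We show that every procedure that is $\delta$-correct on the family satisfies

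$$\sum_{c=1}^m\mathbb E\,T_c\ \ge\ \frac{m\log(m/\delta)}{18\,\kappa_\ell}.\tag{2}$$

We may assume that the left side is finite.

**Evidence collected.** Let $\Lambda_c$ be the log-likelihood ratio, on the final transcript, of the true value of $B_c$ against the other value. It is a sum of one term per episode. The terms are uniformly bounded, and they vanish in episodes not counted by $T_c$. By Lemma 5, each has conditional mean at most $\kappa_\ell$ given $B$, the past and the blocked set. Hence

$$\mathbb E\Lambda_c\le\kappa_\ell\,\mathbb ET_c .\tag{3}$$

**Evidence required.** The choices of the procedure depend on $B$ only through past observations. The likelihood of the transcript is therefore, up to a factor free of $B$, a product of one function of each bit. So the bits are independent under the posterior.

Let $\epsilon_c\in(0,\frac12]$ be the posterior probability of the less likely value of $B_c$. Then

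$$\mathbb E[\Lambda_c\mid\text{transcript}]=\phi(\epsilon_c),\qquad\phi(x)=(1-2x)\log\frac{1-x}{x}.$$

The function $\phi$ is nonnegative, convex and decreasing on $(0,\frac12]$.

Put $\epsilon=\sum_c\epsilon_c$. Any output is correct with posterior probability at most $\prod_c(1-\epsilon_c)\le1/(1+\epsilon)$. Thus $\mathbb E[\epsilon/(1+\epsilon)]\le\delta$. By Markov's inequality, with probability at least $\frac12$ we have $\epsilon\le2\delta/(1-2\delta)\le8\delta/3$. On this event, Jensen's inequality gives

$$\sum_c\phi(\epsilon_c)\ge m\,\phi\Big(\frac{8\delta}{3m}\Big)\ge\frac m3\log\frac m{4\delta}\ge\frac m9\log\frac m\delta ,$$

where we used $m/\delta\ge8$. Taking expectations and applying (3) proves (2).

In Family A, $\ell=L$ and $\theta^L<q/\theta$, so the right side of (2) is at least $mn_0$. Some value of $B$ attains at least the average. In the round-robin design $T_c=n$ for every $c$, so $n\ge n_0$. ∎

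## Appendix B. Proof of Lemma 7 (Order of $\rho_L$)

Under $P_1^{\otimes L}$, the sequence $S_k$ is a random walk with bounded, nonconstant steps and log-moment generating function $\psi$. We prove the lemma for every such walk. In this appendix, constants may depend on the step law and on the exponents $r,r'$. We write $\langle n\rangle=n+1$ and repeatedly use

$$\sum_{k=0}^n\langle k\rangle^{-3/2}\langle n-k\rangle^{-p}\lesssim\langle n\rangle^{-p},\qquad p\in\{\tfrac12,\tfrac32\}.$$

**Reduction to the minimum.** Let $M_n=\min_{0\le k\le n}S_k$ and $F_n=\{M_n=0\}$. The definition of $\rho_L$ and the Cauchy–Schwarz inequality give

$$\frac{\Pr(F_L)^2}{\sum_{k=0}^L\mathbb E[e^{-S_k};F_L]}\le\rho_L\le\mathbb E\,e^{M_L}.\tag{4}$$

For $r>0$, Markov's inequality gives $\Pr(M_n\ge-x)\le e^{rx}\,\mathbb Ee^{rM_n}$. Conditioning on the first $k$ steps, we obtain

$$\mathbb E[e^{-S_k};F_L]\le\mathbb E[e^{-(1-r)S_k};F_k]\;\mathbb E\,e^{rM_{L-k}}.\tag{5}$$

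**Centered walks.** Suppose that the steps have mean zero. Define

$$U_n(r)=\mathbb E[e^{-rS_n};S_1,\dots,S_n\ge0],\qquad V_n(r)=\mathbb E[e^{rS_n};S_1,\dots,S_n<0],$$

with $U_0=V_0=1$. We use two classical facts (Feller, 1971, Chapters XII and XVIII). The first is $U_n(0)\asymp\langle n\rangle^{-1/2}$. The second is the Spitzer–Baxter identity: for $0\le t<1$,

$$\sum_{n\ge0}U_n(r)t^n=\exp\Big(\sum_{k\ge1}c_kt^k\Big),\qquad c_k=\frac1k\,\mathbb E[e^{-rS_k};S_k\ge0].$$

The same identity holds for $V_n(r)$ with $c_k=\frac1k\mathbb E[e^{rS_k};S_k<0]$.

Fix $r>0$. By the Berry–Esseen theorem, $S_k$ falls in any unit interval with probability $O(k^{-1/2})$. So $c_k\le Ck^{-3/2}$ in both identities. The same theorem gives $\Pr(0\le S_k\le H)\gtrsim k^{-1/2}$ for a large constant $H$ and all large $k$. In the first identity every $c_k$ is positive, so $U_n(r)\ge c_n\gtrsim n^{-3/2}$ for all $n\ge1$.

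For the upper bound, any composition of $n$ into $h$ parts has a part of size at least $n/h$. The coefficient of $t^n$ in $(\sum_kc_kt^k)^h$ is therefore at most $Ch^{5/2}n^{-3/2}(\sum_kc_k)^{h-1}$. Dividing by $h!$ and summing over $h$ gives

$$U_n(r)\asymp\langle n\rangle^{-3/2},\qquad V_n(r)\lesssim\langle n\rangle^{-3/2}\qquad(r>0).\tag{6}$$

Finally, split the walk at the first time it attains its minimum, and reverse the steps before that time. This yields

$$\mathbb E\,e^{rM_n-r'(S_n-M_n)}=\sum_{k=0}^nV_k(r)\,U_{n-k}(r')\qquad(r>0,\ r'\ge0).\tag{7}$$

**Case 1: $\psi'(0)>0$.** The drift is positive, so $\sum_{k\ge0}e^{-S_k}<\infty$ almost surely. Hence $\rho_L$ decreases to a positive limit.

**Case 2: $\psi'(0)=0$.** By (6) and (7) with $r'=0$, we have $\mathbb Ee^{rM_n}\lesssim\langle n\rangle^{-1/2}$ for each $r>0$. This gives the upper bound through (4). By (5) with $r=\frac12$, the denominator in (4) is

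$$\lesssim\sum_k\langle k\rangle^{-3/2}\langle L-k\rangle^{-1/2}\lesssim L^{-1/2}.$$

Since $\Pr(F_L)\asymp L^{-1/2}$, we obtain $\rho_L\asymp L^{-1/2}$.

For the remaining cases, let $\mathbb E^{[s]}$ denote expectation after exponentially tilting each step by $s$. The tilted drift is $\psi'(s)$. For any function $f$ of the first $n$ steps, $\mathbb Ef=e^{n\psi(s)}\,\mathbb E^{[s]}[fe^{-sS_n}]$.

**Case 3: $\psi'(0)<0<\psi'(1)$.** Let $s\in(0,1)$ minimize $\psi$, and put $\gamma=e^{\psi(s)}$. The tilted walk is centered. Applying (6) and (7) to it gives

$$\Pr(F_n)=\gamma^nU_n(s)\asymp\gamma^n\langle n\rangle^{-3/2},$$

$$\mathbb Ee^{M_n}=\gamma^n\sum_kV_k(1-s)\,U_{n-k}(s)\lesssim\gamma^n\langle n\rangle^{-3/2}.$$

By (5) with $r=1$, the denominator in (4) is $\lesssim\gamma^LL^{-3/2}$. Both bounds in (4) now give $\rho_L\asymp\gamma^LL^{-3/2}$.

**Cases 4 and 5: $\psi'(1)\le0$.** The minimum of $\psi$ on $[0,1]$ is at $s=1$. With $S_k'=S_{L-k}-S_L$,

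$$\rho_L=e^{L\psi(1)}\,\mathbb E^{[1]}\Big[\Big(\sum_{k=0}^Le^{-S_k'}\Big)^{-1}\Big].$$

Under the tilted law, $S'$ is a random walk with drift $-\psi'(1)$. If this drift is zero, Case 2 shows that the expectation is of order $L^{-1/2}$. If it is positive, Case 1 shows that it is of constant order. ∎

## Appendix C. Proof of Theorem 8 (Cost of thresholding)

**Upper bound.** For distinct objects $i$ and $j$, the mean of $\hat p_{ij}-\hat p_{jj}$ is zero if $j\in\mathrm{Desc}(i)$, and at least $gq$ otherwise. By Hoeffding's inequality and a union bound, the threshold $gq/2$ recovers the ancestor relation with $n=O(q^{-2}\log(N/\delta))$. This relation determines the tree.

**Lower bound.** Use Family A with uniform $B$. The bit $B_c$ affects only the entries in row $h_c$ and the columns of arm $c$. These $m$ groups of entries are independent of one another and of the rest of the table.

Fix $c$, and let $J\sim\mathrm{Bin}(n,\theta^L)$ count the episodes of row $h_c$ in which the whole stem of arm $c$ is active. The joint law of $J$ and the stem and key entries does not depend on $B_c$. Given these, the number of positive probe labels has law $\mathrm{Bin}(n,a)$ if $B_c=1$. If $B_c=0$, it has the law of the coordinate sum under the following mixture $Q$. Choose a uniformly random $J$-subset $H\subseteq\{1,\dots,n\}$, and draw the coordinates from $P_1$ on $H$ and from $P_0$ elsewhere.

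Let $H'$ be an independent copy of $H$. Then

$$\mathrm{KL}(Q\Vert P_0^{\otimes n})\le\log\big(1+\chi^2(Q\Vert P_0^{\otimes n})\big)=\log\mathbb E(1+\chi)^{|H\cap H'|}\le J\log\Big(1+\frac{\chi J}n\Big)\le\frac{\chi J^2}n .$$

The middle inequality compares sampling without and with replacement (Hoeffding, 1963, Theorem 4). Averaging over $J$ and using data processing, the divergence between the two laws of the group is at most

$$\Delta=\chi\,(n\theta^{2L}+\theta^L).$$

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), any test between two equally likely hypotheses with divergence at most $\Delta$ errs with probability at least $e^{-\Delta}/4$. By independence, $\delta$-correctness requires $(1-e^{-\Delta}/4)^m\ge1-\delta$. Hence $me^{-\Delta}/4\le-\log(1-\delta)\le8\delta/7$. Since $m\ge\sqrt N\ge4$, we have $m/\delta\ge32$, and

$$\Delta\ge\log\frac{7m}{32\delta}\ge\frac12\log\frac m\delta .$$

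Also $\chi\theta^L\le\frac12\le\frac14\log(m/\delta)$. Therefore $n\ge\log(m/\delta)/(4\chi\theta^{2L})\gtrsim q^{-2}\log(N/\delta)$. ∎

## Appendix D. Proof of Theorem 9 (Total number of episodes)

**Lower bound.** Family B lies in $\mathcal U(N,q)$, and there every $T_c$ is the total number of episodes. By (2), its expectation is at least $\log(m/\delta)/(18\kappa_{L-3})$ on some machine. Lemma 7 gives $\rho_{L-3}\asymp\rho_L$, so $1/\kappa_{L-3}\asymp R(q)$. The claim follows from $m\ge\sqrt N$.

**Upper bound.** Use observational episodes, and set $\tilde Y_j=(Y_j-a)/g$, so that $\mathbb E[\tilde Y_j\mid X]=X_j$. The mean of $\tilde Y_j$ is $\theta$ for the root and at most $\theta^2$ for every other object. So $O(\log(N/\delta))$ episodes identify the root.

Suppose the ancestors of $u$ are known. Then $\sigma_u=\theta^{|\mathrm{Anc}(u)|+1}\rho_K$ is known as well. For $j\notin\mathrm{Anc}(u)\cup\{u\}$, conditional independence of the labels gives

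$$\nu(u,j):=\mathbb E\big[W_u\tilde Y_j(\tilde Y_u-\theta)\big]=\mathbb E\big[W_uX_j(X_u-\theta)\big].$$

If $j$ is a descendant of $u$ at distance $d$, then $\nu(u,j)=(1-\theta)\theta^d\sigma_u$. If $j$ is not a descendant, then $Z_u$ is independent of $(W_u,X_j)$. Since $X_u\le Z_u$ and $\mathbb EZ_u=\theta$, we get $\nu(u,j)\le0$.

Children are thus separated from all other candidates by a gap of $\theta(1-\theta)^2\sigma_u$, and the midpoint of this gap is known. The variable being averaged is at most $2W_u/g^2$ in absolute value. By Lemma 2 its variance is $O(\sigma_u)$.

Apply Bernstein's inequality to the at most $N^2$ averages formed with true ancestors. With $O(\log(N/\delta)/(q\rho_L))$ episodes, all of them are within one third of their gaps, and the root is correct, with probability at least $1-\delta$. Thresholding at the midpoints then recovers the tree from the root down, by the same induction as in Theorem 4. ∎
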